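# Doubly Robust Semiparametric Inference Beyond Square-root Sparsity Using Bias-corrected Calibrated Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider inference about a scalar parameter from a doubly robust estimating function with two high-dimensional working models. Ghosh and Tan obtained Wald confidence intervals when both coefficient vectors have $o(\sqrt n/\log p)$ nonzero entries. Later work imposed this bound on only one vector in particular problems. We show that the bound need only apply to the *small* coefficients of one correctly specified model. That model may have $o[n/\{\log(pn)\log^5 n\}]$ nonzero coefficients in total, at unknown locations, and the other model may be misspecified and dense. The procedure uses no knowledge of the covariate distribution or of which model is correct. It covers nonlinear links and general analytic estimating functions, under a well-conditioned sub-Gaussian design. A lower bound shows that the restriction on small coefficients cannot be relaxed in order.

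## 1 Introduction

Doubly robust methods protect inference about a parameter $\theta$ against failure of one of two working models. With many covariates, the protection usually comes with a strong sparsity requirement. A fit with $s$ free coefficients has squared error of order at least $s/n$, even if the relevant covariates are known. Standard arguments need this error to be $o(n^{-1/2})$, and hence stop at $s=\sqrt n$.

In this article, we work in the framework of Ghosh and Tan (2022), where a doubly robust estimating function $\tau(U;\theta,\alpha,\gamma)$ depends on two $p$-dimensional coefficient vectors. Their main result (Proposition 3 of the arXiv version) gives a Wald interval if either model is correct and
$$(M_0+s_{\bar\alpha}+s_{\bar\gamma})\log(\mathrm ep)=o(\sqrt n).$$
Here $s_{\bar\alpha}$ and $s_{\bar\gamma}$ count the nonzero entries of the calibrated target values, and $M_0$ plays the same role for the initial fits.

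Our contribution is to replace these counts by a single weighted count. Let $\alpha^*$, say, be the coefficient vector of a correct model. For a constant $\nu>0$, define its *effective sparsity* by
$$s^\dagger=\sum_{j:\,x_j\le\log n}x_j\mathrm e^{-\nu x_j},\qquad x_j=\frac{|\alpha_j^*|}{r},\qquad r=\Big\{\frac{\log(pn)}n\Big\}^{1/2}.\tag{1}$$
Up to a constant, $s^\dagger$ is at most the number of nonzero coefficients below $r\log n$.

- We construct a Wald interval of length $O_p(n^{-1/2})$ which is valid if $s^\dagger\log(pn)=o(\sqrt n)$. The initial fit of the correct model need only converge at a logarithmic rate, so total sparsity can be $n/\log p$ up to powers of $\log n$. No sparsity is required of the other model.
- If the initial fits are consistent for the calibrated targets, the estimator has the influence function found by Ghosh and Tan.
- The condition on $s^\dagger$ is sharp in order, even when both models are correct.

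The regularity conditions are not nested with those of Ghosh and Tan. We allow unbounded regressors and heavier-tailed outcomes. However, we need a sub-Gaussian design with bounded condition number, derivatives of high order, and sample splitting.

**Related work.** For bilinear influence functions, Smucler et al. (2019) combine model double robustness with the product condition $s_\alpha s_\gamma\log^2p=o(n)$. Following Athey et al. (2018), Bradic et al. (2019) and Wang and Shah (2020), Liu et al. (2023) require only one correct model with $s\log p=o(\sqrt n)$, for treatment effects and partially linear regression. This is the closest doubly robust result to ours. The best-rate condition of van der Laan et al. (2024) and the rates of Gu et al. (2026) and Gu (2026) give the same threshold for sparse regression. None of these results yields root-$n$ inference when both models have many more than $\sqrt n$ coefficients of equal size.

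The threshold is unavoidable over all $s$-sparse vectors (Ren et al., 2015; Cai and Guo, 2017). In linear regression, it can be passed with a known Gaussian design (Javanmard and Montanari, 2018), or when most coefficients are large (Li, 2020). The idea of counting only weak signals appears in the latter paper and, for estimation, in Zhang (2011). Our setting adds nonlinear links, a misspecified dense model, and uncertainty about which model is correct.

Nonlinearity causes bias even with known support; see Lin et al. (2024), who correct it by the jackknife in dimensions up to about $n^{2/3}$. We estimate high-order Taylor terms from independent subsamples, in the spirit of Robins et al. (2008) and Koltchinskii and Li (2023). Our selection step combines double selection (Belloni et al., 2014) with stagewise matching pursuit (Donoho et al., 2012). Gradients are tracked through their increments as in Nguyen et al. (2017).

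## 2 Double robustness and calibration equations

### 2.1 Doubly robust estimating functions

Suppose that we observe $2n$ independent copies of $U$, which contains covariates $X$. The law of $U$ may change with $n$. For a known vector $\xi=\xi(X)\in\mathbb R^p$, model $g$ is $\psi_g(\alpha^\top\xi)$ and model $f$ is $\psi_f(\gamma^\top\xi)$. The estimating function $\tau(U;\beta)$ depends on $\beta=(\theta,\alpha,\gamma)$ through
$$\eta=(\theta,\eta_g,\eta_f)=(\theta,\alpha^\top\xi,\gamma^\top\xi).$$
Subscripts $\theta,g,f$ on $\tau$ denote partial derivatives in $\eta$. Put $m(\beta)=E\tau(U;\beta)$. Double robustness means that
$$m(\theta^*,\alpha^*,\gamma)=0\quad\text{for all }\gamma\tag{2}$$
if model $g$ is correct with true value $\alpha^*$, and that $m(\theta^*,\alpha,\gamma^*)=0$ for all $\alpha$ if model $f$ is correct with true value $\gamma^*$.

**Example 1.** For the coefficient of $Z$ in a partially linear, log-linear or logistic model for $Y$, the function $\tau$ is $Z-\psi_f(\eta_f)$ multiplied by, respectively,
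$$Y-\theta Z-\eta_g,\qquad Y\mathrm e^{-\theta Z}-\mathrm e^{\eta_g},\qquad \mathrm e^{-\theta ZY}\{Y-\operatorname{expit}(\eta_g)\}.$$
Model $f$ describes $E(Z\mid X)$ in the first two cases and $E(Z\mid Y=0,X)$ in the third (Tan, 2019).

**Example 2.** For the mean of an outcome missing at random, with response indicator $Z$,
$$\tau=\psi_g(\eta_g)+Z\{Y-\psi_g(\eta_g)\}/\psi_f(\eta_f)-\theta .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $x_S$ is $x$ with the entries outside $S$ set to zero. Let $\mathcal B_S(\lambda)=\{x\in\mathbb R^p:x_S=0,\ \|x\|_\infty\le\lambda\}$. Fitted quantities are held fixed in expectations over $U$.

### 2.2 Calibration on a selected set

The calibration equations of Ghosh and Tan set the first two of the following quantities to zero:
$$F_g=\frac{\partial m}{\partial\gamma}=E(\xi\tau_f),\qquad F_f=\frac{\partial m}{\partial\alpha}=E(\xi\tau_g),\qquad B=E(\xi\xi^\top\tau_{gf}).$$
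The symmetric matrix $B$ is the Jacobian both of $F_g$ in $\alpha$ and of $F_f$ in $\gamma$.

Suppose that model $g$ is correct. By (2), $F_g(\theta^*,\alpha^*,\gamma)=0$ for every $\gamma$. Thus $M=m+u^\top F_g$ vanishes at $(\theta^*,\alpha^*,\gamma)$ for any vector $u$. Under the assumptions below, expansion about $\beta$ gives, for bounded $\beta$ and $u$,
$$M(\beta)=(\theta-\theta^*)\,\partial_\theta M(\beta)+(\alpha-\alpha^*)^\top\{F_f(\beta)+B(\beta)u\}+O(|\theta-\theta^*|^2+\|\alpha-\alpha^*\|^2).\tag{3}$$

The remainder is too large at an estimator with more than $\sqrt n$ fitted coefficients. We therefore apply (3) at a population quantity. Let $\mathcal D_S$ be the space of vectors $(\delta_\theta,\delta_\alpha,\delta_\gamma)$ with $\delta_\alpha,\delta_\gamma$ supported on $S$. Given a preliminary value $\tilde\beta$, consider a nearby solution $\beta^\circ=(\theta^\circ,\alpha^\circ,\gamma^\circ)$ of
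$$m(\beta^\circ)=0,\qquad F_g(\beta^\circ)_S=F_f(\beta^\circ)_S=0,\qquad \beta^\circ-\tilde\beta\in\mathcal D_S.\tag{4}$$
If $S$ contains the support of $\tilde\alpha$, the error in $\alpha^\circ$ comes only from omitted variables. Although $\beta^\circ$ cannot be estimated accurately in norm, smooth scalar functions of it can be estimated at the root-$n$ rate.

## 3 Bias-corrected calibrated estimation

### 3.1 Algorithm

The algorithm has two constants, a small step size $h$ and a large threshold multiplier $A$. Put
$$L=\lceil(\log n)^{6/5}\rceil,\qquad \rho=(\log n)^{-5/2},\qquad k=\rho^2/r^2,\qquad \omega_t=(t^{-2}+L^{-1})/3\quad(1\le t\le L).$$
Then $\sum_t\omega_t<1$, $L^2\rho\to0$ and $L/\log n\to\infty$. We assume $k\ge1$.

Reserve $n$ observations for the last step, and write $\tilde E$ for their average. Divide the others into a fixed number of equal portions, one for each task below. A task with $L$ rounds divides its portion into parts with proportions $\omega_1,\ldots,\omega_L$, rounding sizes down. The *median version* of an estimator divides its data into $\lceil16\log(pn)\rceil$ equal blocks and takes the coordinatewise median of the block estimates.

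*Tree estimator.* Fix $\tilde\beta$, $S$ and a number $\hat H\ne0$. For $\delta\in\mathcal D_S$, let
$$\Gamma(U;\delta)=\delta-h\,\big(\tau/\hat H,\ \xi_S\tau_f,\ \xi_S\tau_g\big)(U;\tilde\beta+\delta).$$
Fixed points of $E\Gamma$ give solutions of (4). To estimate $E\varphi(U;\beta^\circ)$ for a given function $\varphi$, use the multilinear maps on $\mathcal D_S$
$$\Gamma_j=D^j\Gamma(U;0)/j!,\qquad \varphi_j=D^j\varphi(U;\tilde\beta)/j!\qquad(j\ge0).$$

Divide the available observations into folds with proportions $\omega_1,\ldots,\omega_L$. Take a rooted tree with ordered children and at most $L$ vertices. Number the vertices in depth-first order, starting from the root. If a nonroot vertex $i$ has children with values $b_1,\ldots,b_j$, its value is the average of $\Gamma_j[b_1,\ldots,b_j]$ over fold $i$. The root is treated in the same way, with $\varphi_j$ in place of $\Gamma_j$. The tree estimator $\hat\Phi$ is the sum of the root values over all such trees. It is linear in $\varphi$, and is applied coordinatewise to vectors.

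*Balancing routine.* The inputs are a map $G:\mathbb R^p\to\mathbb R^p$, a point $x_1$, a set $S$ and a threshold $\lambda_1$. Compute an estimate $\hat G_1$ of $G(x_1)$ from part 1. Let $d_t$ agree with $\hat G_t$ on $S$, and equal $\hat G_t$ soft-thresholded at $\lambda_t$ outside $S$. For $t<L$, set
$$x_{t+1}=x_t-hd_t,\qquad \lambda_{t+1}=\lambda_t+Ar\omega_{t+1}^{-1/2}\|d_t\|.$$
Obtain $\hat G_{t+1}$ by adding to $\hat G_t$ an estimate of $G(x_{t+1})-G(x_t)$ from part $t+1$. The output is $x_L$.

**Algorithm 1.**

1. *Initial estimation.* Compute model-based estimators $(\hat\theta_1,\hat\alpha,\hat\gamma)$.

2. *Approximate calibration.* Run the routine on $\alpha\mapsto F_g(\hat\theta_1,\alpha,\hat\gamma)$ from $\hat\alpha$, and on $\gamma\mapsto F_f(\hat\theta_1,\hat\alpha,\gamma)$ from $\hat\gamma$. Use $S=\emptyset$, $\lambda_1=Ar$ and median versions of sample averages. Call the outputs $\tilde\alpha,\tilde\gamma$, and call the larger final threshold $\tilde\lambda$. Put $\tilde\beta=(\hat\theta_1,\tilde\alpha,\tilde\gamma)$. Let $\hat H$ be the average of $\tau_\theta(U;\tilde\beta)$ over a new portion.

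3. *Selection.* Start with $S$ empty, and add each of the supports of $\tilde\alpha$ and $\tilde\gamma$ that has size at most $Lk$. For $t=L,\ldots,1$, estimate $F_g(\beta^\circ)$ and $F_f(\beta^\circ)$ for the current $S$ by median tree estimators on part $t$. For each of the two vectors, add to $S$ the indices of entries exceeding $Ar\omega_t^{-1/2}$ in absolute value, unless there are more than $k$ of them.

4. *Linear correction.* With the final $S$ and $\lambda_1=2\tilde\lambda$, run the routine from zero on $x\mapsto F_f(\beta^\circ)+B(\beta^\circ)x$. Set $(\hat G_1)_S=0$. For all other estimates, use tree estimators on $S$ and their median versions outside $S$. Let $u$ be the output, except that $u=0$ if $\|d_1\|\le n^{-1/4}$. Define $u'$ in the same way with $F_g$ in place of $F_f$.

5. *Final estimation.* Put $\tau^+=\tau+u^\top\xi\tau_f+u'^\top\xi\tau_g$, and let $\hat H_2$ be the tree estimator of $E\tau^+_\theta(U;\beta^\circ)$. Define $\hat\theta$ as the tree estimator for $\varphi=\theta-\tau^+/\hat H_2$, with the one-vertex term replaced by $\tilde E\varphi(U;\tilde\beta)$. Put $\hat V=\tilde E\tau^2(U;\tilde\beta)/\hat H^2$.

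The trees need not be enumerated. Every subtree occupies an interval of labels, so their sums can be computed recursively over intervals. For each observation, the recursion involves only polynomials of degree below $L$ in the three coordinates of $\eta$. Given the derivatives of $\tau$, Steps 2–5 take $O(np)$ operations up to a power of $\log n$.

### 3.2 Theoretical analysis

The algorithm is symmetric in the two models. We state everything for the case where model $g$ is correct; the same results hold with $(g,\alpha)$ and $(f,\gamma)$ exchanged. The main result comes first, followed by its assumptions and the theorems from which it follows.

**Proposition 1.** *Suppose that Assumptions 1–4 hold. Take $h$ sufficiently small and then $A$ sufficiently large. There is $\nu>0$, depending only on $(c_0,C_0,h,A)$, such that if*
$$s^\dagger\log(pn)=o(\sqrt n),\tag{5}$$
*then, with $\beta^\dagger=(\theta^*,\alpha^*,\tilde\gamma)$ and $H=E\tau_\theta(U;\beta^\dagger)$,*
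$$\hat\theta-\theta^*=-H^{-1}\tilde E\tau(U;\beta^\dagger)+o_p(n^{-1/2}).\tag{6}$$
*Moreover:*

*(i) $\hat V=E\tau^2(U;\beta^\dagger)/H^2+o_p(1)$, and $(n/\hat V)^{1/2}(\hat\theta-\theta^*)\to\mathrm N(0,1)$ in distribution.*

*(ii) The interval $\hat\theta\pm z_{a/2}(\hat V/n)^{1/2}$ has coverage tending to $1-a$ and length $O_p(n^{-1/2})$.*

*(iii) If also $\|\hat\gamma-\bar\gamma\|=o_p(1)$, then $\tilde\gamma$ can be replaced by the calibrated target $\bar\gamma$. Exchanging the two halves of the sample and averaging the estimators then gives the expansion of Ghosh and Tan over all $2n$ observations.*

In the assumptions, $c_0$ and $C_0$ are positive constants independent of $n$.

**Assumption 1.** For all unit vectors $b$ and all $q\ge2$, $E(b^\top\xi)^2\ge c_0$ and $\|b^\top\xi\|_{L_q}\le C_0\sqrt q$.

**Assumption 2.** (i) For every $j\ge0$, the partial derivatives of $\tau$ of order $j$ in $\eta$ are bounded in absolute value by $j!\,C_0^j\,T(U)\mathrm e^{C_0\|\eta\|_1}$, where $ET^4\le C_0$.

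(ii) At $\theta=\theta^*$, $E(\tau_{gf}\mid X)\ge c_0\mathrm e^{-C_0\|\eta\|_1}$ for all $(\eta_g,\eta_f)$, almost surely.

**Assumption 3.** (i) Property (2) holds, and $F_f(\theta^*,\alpha^*,\bar\gamma)=0$ for some $\bar\gamma$. The quantities $|\theta^*|$, $\|\alpha^*\|$, $\|\bar\gamma\|$, $\|\hat\alpha\|$ and $\|\hat\gamma\|$ are at most $C_0$.

(ii) The vector $\hat\alpha$ has at most $k$ nonzero entries, and $\|\hat\alpha-\alpha^*\|+|\hat\theta_1-\theta^*|=o_p(\rho)$.

**Assumption 4.** With probability tending to one, $|E\tau_\theta(U;\tilde\beta)|\ge c_0$ and $E\tau^2(U;\tilde\beta)\ge c_0$.

**Remark 1.** Assumption 3(ii) is the counterpart of Assumption 2(iv) of Ghosh and Tan. Suppose that $\alpha^*$ has $s$ nonzero entries. The usual Lasso error $O_p(\sqrt s\,r)$ in linear and logistic regression (Negahban et al., 2012) is $o_p(\rho)$ whenever
$$s=o(k)=o\big[n/\{\log(pn)\log^5n\}\big].$$
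Retaining the $\lfloor k\rfloor$ largest entries at most doubles this error. The estimator $\hat\gamma$ need not converge, and $\bar\gamma$ need not be sparse. Assumption 4 is discussed in Section 4.

**Remark 2.** The sparsity condition of Ghosh and Tan implies (5). Indeed, $s^\dagger\le s/(\mathrm e\nu)$, and either $\log(pn)\le4\log p$ or $s\le p\le n^{1/3}$. If both models are correct, the product condition $s_\alpha s_\gamma\log^2p=o(n)$ also implies (5) for the sparser model. Thus, under our assumptions, rate and model double robustness hold together for general estimating functions. Ghosh and Tan raised this question in their conclusion.

Theorems 1–4 are stated in the setting of Proposition 1. The first concerns Step 2.

**Theorem 1.** *With probability tending to one, $\|\tilde\beta\|\le C$, $Ar\le\tilde\lambda\le Cr$, the support of $\tilde\alpha$ has size at most $Lk$, and*
$$\|\tilde\alpha-\alpha^*\|=o(\rho),\qquad \operatorname{dist}\{F_f(\tilde\beta),\mathcal B_\emptyset(3\tilde\lambda/2)\}=o(\rho),\qquad \|\tilde\gamma-\bar\gamma\|\le C\|\hat\gamma-\bar\gamma\|+o(1).$$

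Say that $\varphi$ has *scale* $\sigma$ if it is a linear combination of $\theta$, $\tau$, $D\tau[b]$ and $D^2\tau[b,b']$, for unit vectors $b,b'$, with absolute coefficients summing to at most $\sigma$. Let $\hat\Phi_\bullet$ be the one-vertex term of $\hat\Phi$.

**Theorem 2.** *On an event determined by Steps 1–2, with probability tending to one, the following holds uniformly over $|S|\le4Lk$. Equations (4) have a solution with $\|\beta^\circ-\tilde\beta\|=o(1)$. Let $\varphi$ have scale $\sigma$, and let $\hat\Phi$ use $N\ge c/(Lr^2)$ new observations, for a fixed $c>0$. Then, conditionally on earlier data,*
$$|E\hat\Phi-E\varphi(U;\beta^\circ)|\le\sigma n^{-2},\qquad \operatorname{sd}(\hat\Phi)\le C_1\sigma N^{-1/2},\tag{7}$$
$$\operatorname{sd}(\hat\Phi-\hat\Phi_\bullet)\le C_1N^{-1/2}\{\|E\varphi_1\|+o(1)\sigma\}.\tag{8}$$
*The norm of $E\varphi_1$ is taken on $\mathcal D_S$, and $C_1$ does not depend on $A$.*

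Next we bound the effect of the omitted variables. Put $\zeta=s^\dagger r^2+n^{-1}$, which is $o(n^{-1/2})$ by (5).

**Theorem 3.** *With probability tending to one, the final set in Step 3 satisfies $(\alpha^\circ)_{S^c}=0$ and*
$$\|\alpha^\circ-\alpha^*\|^2+|\theta^\circ-\theta^*|^2+\|F_g(\beta^\circ)\|^2+r\|\alpha^*_{S^c}\|_1\le C\zeta .$$

**Theorem 4.** *With probability tending to one, $u'=0$, $\|u\|=o(1)$ and*
$$(\alpha^\circ-\alpha^*)^\top\{F_f(\beta^\circ)+B(\beta^\circ)u\}=o(n^{-1/2}).\tag{9}$$

The last result shows that (5) is needed, and that (1) weights coefficients below $r$ at the correct order. It adapts the Gaussian mixture argument of Ren et al. (2015) and Cai and Guo (2017).

**Proposition 2.** *Consider the partially linear model with identity links. Let $p\ge n$, $1\le s\le p^{1/3}$, $s=o(k)$ and $x=x_n\in(0,1]$. There are laws $P_0$ and $\{P_J\}$, with both models correct and Assumptions 1–4 satisfied, such that:*

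*(i) under $P_0$, $\theta^*=0$ and $\alpha^*=0$;*

*(ii) under each $P_J$, $\alpha^*$ has $s$ nonzero entries of order $xr$, and $\theta^*=\theta_1$ with $-\theta_1\asymp s^\dagger r^2$;*

*(iii) the total variation distance between $P_0^{2n}$ and the average of the $P_J^{2n}$ tends to zero.*

*Consequently, unless (5) holds, no estimator satisfies $(n/\hat V)^{1/2}(\hat\theta-\theta^*)\to\mathrm N(0,1)$ and $P(\hat V\le C)\to1$ uniformly over these laws.*

## 4 Applications

**Example 3.** Return to Example 2, with a logistic response model and an identity, logistic or exponential outcome link. Assumption 2 holds if $Y$ has bounded fourth moment and $P(Z=1\mid X)$ is bounded away from zero. Since $\tau_\theta=-1$, Assumption 4 holds if $\operatorname{var}(Y\mid Z=1,X)$ is also bounded away from zero. Differences between treatment arms give average treatment effects.

**Example 4.** Return to Example 1, with binary $Z$, $\psi_f=\operatorname{expit}$ and bounded fourth moment of $Y$. Take $Y\ge0$ in the log-linear case. Assumption 2 follows by direct differentiation. In the three models, $-\tau_\theta$ equals $1-\psi_f(\eta_f)$ multiplied by
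$$Z,\qquad YZ\mathrm e^{-\theta},\qquad YZ\mathrm e^{-\theta}\{1-\operatorname{expit}(\eta_g)\}.$$
Its mean is bounded below on bounded parameter sets if $E(Z)$, or $E(YZ)$ in the last two cases, is bounded below. The same holds for $E\tau^2$ if $\operatorname{var}(Y\mid Z,X)$ and $\operatorname{var}(Z\mid X)$ are bounded below. Assumption 4 then holds. For nonbinary $Z$ it is a separate condition, which can be assessed from $\hat H$ and $\hat V$.

In both examples, $\hat\theta_1$ can be obtained by solving the sample estimating equation at $(\hat\alpha,\hat\gamma)$ on independent data. The equation is linear in $\theta$ or $\mathrm e^{-\theta}$, and the error is $O_p(\|\hat\alpha-\alpha^*\|+n^{-1/2})$.

To illustrate the gain, suppose that the $s$ nonzero coefficients of the correct model are $\pm s^{-1/2}$. Then $s^\dagger=0$ for $s\le k$, and Proposition 1 applies throughout the range in Remark 1. A gap around zero is not necessary. If the coefficients are $\pm j/s^{3/2}$ for $j\le s$, then $s^\dagger\le C(1+s^{3/2}r)$, and (5) holds for $s=o\{n^{2/3}/\log(pn)\}$ provided $\log p=o(\sqrt n)$.

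## 5 Conclusion

For doubly robust Wald inference under a well-conditioned design, the square-root sparsity limit concerns only the small coefficients of one correct model. The results are asymptotic. We have not optimized the powers of $\log n$, or studied the choice of $(h,A)$ and the performance in finite samples. It remains open whether the factor $\log^5n$ can be removed and whether a compatibility condition can replace Assumption 1.

# Supplementary Material

## I Technical details

We take $n$ large and work on events with probability tending to one. In particular, the errors in Assumption 3(ii) are bounded by a deterministic $o(\rho)$ sequence. Each estimate is analyzed conditionally on the data used before it. Constants $c,C$ may change between lines.

### I.1 Preliminary lemmas

**Lemma S1.** *For each $R$, there are $c_R,C_R>0$, depending only on $(R,c_0,C_0)$, such that for $\|\beta\|\le R$ and unit vectors $b_i$,*
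$$\|D^j\tau(U;\beta)[b_1,\ldots,b_j]\|_{L_2}\le j!\,C_R^{j+1}j^{j/2},\qquad E|\tau(U;\beta)|^3\le C_R .$$
*If also $|\theta-\theta^*|\le c_R$, then $c_RI\preceq B(\beta)\preceq C_RI$.*

**Proof.** Write $\eta(b)$ for the three linear predictors at $b$. By Assumption 1, $\|\eta(b_i)\|_1$ has $L_q$ norm at most $C\sqrt q$, and $\mathrm e^{C_0\|\eta(\beta)\|_1}$ has bounded moments of every fixed order. The first bound follows from Hölder's inequality, with exponent $4$ for $T$, $8$ for the exponential and $8j$ for each $\|\eta(b_i)\|_1$. The third moment is bounded similarly. These envelopes also justify differentiation under expectations.

For a unit vector $b\in\mathbb R^p$, the Cauchy–Schwarz inequality gives
$$E\{\mathrm e^{-C_0\|\eta\|_1}(b^\top\xi)^2\}\ge\frac{\{E(b^\top\xi)^2\}^2}{E\{\mathrm e^{C_0\|\eta\|_1}(b^\top\xi)^2\}}.$$
With Assumption 2(ii), this bounds $B$ from below at $\theta^*$. The first bound shows that $B$ is bounded and Lipschitz, which completes the proof. $\square$

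**Lemma S2.** *If each block estimate of a scalar has root mean squared error at most $e$, then their median has error at most $2e$ with probability at least $1-(pn)^{-2}$.*

**Proof.** Each block exceeds the bound with probability at most $1/4$. Apply Hoeffding's inequality to the number of such blocks. $\square$

The algorithm computes $O(pL)$ medians, so Lemma S2 can be applied to all of them together. A block of part $t$ has size of order $\omega_t/r^2\ge1/(3Lr^2)$. Hence an estimator with root mean squared error $C\sigma N^{-1/2}$ has a median version with error at most
$$C'\sigma r\omega_t^{-1/2}.\tag{S1}$$
In each use below, $C'$ does not depend on $A$.

For the balancing routine, let $\varepsilon_1$ be the error in $\hat G_1$, and $\varepsilon_{t+1}$ the error in the estimate of the $t$th increment. Then $\hat G_t=G(x_t)+\sum_{i\le t}\varepsilon_i$.

**Lemma S3.** *Suppose that the Jacobian of $G$ along the path is symmetric with eigenvalues in $[c,1/h]$, and that*
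$$\|(\varepsilon_{t+1})_{S^c}\|_\infty\le(\lambda_{t+1}-\lambda_t)/2,\qquad \|(\varepsilon_{t+1})_S\|\le hc\|d_t\|/2.\tag{S2}$$
*Then $\|d_{t+1}\|\le(1-hc/2)\|d_t\|$. Consequently,*
$$\|x_t-x_1\|\le2\|d_1\|/c,\qquad \lambda_L\le\lambda_1+Cr\|d_1\|,\qquad \|d_L\|\le n^{-2}\|d_1\|.$$

**Proof.** The vector $\hat G_t-d_t$ is the projection of $\hat G_t$ onto $\mathcal B_S(\lambda_t)$. If $\bar B$ is the average Jacobian over the step, then
$$\hat G_{t+1}=\{\hat G_t-d_t+(\varepsilon_{t+1})_{S^c}\}+(I-h\bar B)d_t+(\varepsilon_{t+1})_S.$$
The term in braces lies in $\mathcal B_S(\lambda_{t+1})$, and $\|I-h\bar B\|\le1-hc$. This proves the contraction. The other claims follow by summation, using $\omega_t^{-1/2}\le2t$ and $L/\log n\to\infty$. $\square$

### I.2 Proof of Theorem 1

For the two runs, respectively, let
$$G^*(\alpha)=F_g(\theta^*,\alpha,\hat\gamma),\qquad G^*(\gamma)=F_f(\theta^*,\alpha^*,\gamma).$$
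On every fixed ball, $\|G-G^*\|=o(\rho)$. By Lemma S1, $G^*$ is the gradient of a convex function $\ell$, with minimizer $\bar x=\alpha^*$ or $\bar x=\bar\gamma$. Convexity and the curvature near $\bar x$ give $\ell(x)-\ell(\bar x)\ge c\|x-\bar x\|$ when $\|x-\bar x\|\ge1$. Also $\ell(x_1)-\ell(\bar x)\le C$. Thus $\{\ell\le\ell(x_1)+1\}$ lies in a ball whose radius does not depend on $h$ or $A$. Apply Lemma S1 on this ball enlarged by one.

We show by induction that the iterates remain in this sublevel set and that
$$\|\hat G_t-G(x_t)\|_\infty\le\lambda_t/2.\tag{S3}$$
For $t=1$, this follows from (S1) for large $A$. Under (S3), every nonzero entry of $d_t$ has the sign of the corresponding entry of $G(x_t)$ and is no larger in magnitude. Therefore
$$d_t^\top G(x_t)\ge\|d_t\|^2,\qquad \|d_t\|\le\|G(x_t)\|\le C.$$
For small $h$, the next step has length at most one, and
$$\ell(x_{t+1})\le\ell(x_t)-h\|d_t\|^2+h\|d_t\|\,o(\rho)+Ch^2\|d_t\|^2\le\ell(x_t)+o(\rho^2).$$
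Since $L\rho^2\to0$, the iterate remains in the sublevel set. Each coordinate of the increment of $G$ is the mean of a variable with $L_2$ norm at most $C\|d_t\|$. Hence (S1) gives (S2), and then (S3) at $t+1$.

Lemma S3 now gives $\tilde\lambda\le Cr$. In the run for $\alpha$, we have $\|d_1\|\le\|G(\hat\alpha)\|=o(\rho)$. Every iterate is therefore within $o(\rho)$ of $\alpha^*$, and $\|G(x_t)\|=o(\rho)$. By (S3), a nonzero entry of $d_t$ requires $|G_j(x_t)|\ge Ar/2$. Each step thus adds $o(\rho^2/r^2)\le k$ indices, and the final support has size at most $Lk$.

In the run for $\gamma$, we have $\|d_1\|\le C\|\hat\gamma-\bar\gamma\|+o(\rho)$, which gives the bound on $\tilde\gamma-\bar\gamma$. By (S3), $G(\tilde\gamma)$ is within $\|d_L\|\le Cn^{-2}$ of $\mathcal B_\emptyset(3\tilde\lambda/2)$. Replacing $\hat\alpha$ by $\tilde\alpha$ changes this vector by $o(\rho)$. $\square$

### I.3 Proof of Theorem 2

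We split the proof into four steps.

*Step 1: contraction.* By Theorem 1 and (2), the quantities $m$, $F_g$ and $\partial F_g/\partial\gamma$ are $o(\rho)$ at $\tilde\beta$. Moreover,
$$\|F_f(\tilde\beta)_S\|\le Cr|S|^{1/2}+o(\rho)=O(L^{1/2}\rho).\tag{S4}$$
In particular, $\|E\Gamma_0\|=o(L^{-1/2})$. Assumption 4 gives $\partial_\theta m(\tilde\beta)/\hat H=1+o(1)$. On $\mathcal D_S$, therefore,
$$E\Gamma_1=I-h\begin{pmatrix}1&0&0\\ *&B_{SS}&0\\ *&*&B_{SS}\end{pmatrix}+o(1),$$
where $B=B(\tilde\beta)$ and the starred blocks have bounded norm.

Use the norm $\|\delta\|_*=\epsilon^{-2}|\delta_\theta|+\epsilon^{-1}\|\delta_\alpha\|+\|\delta_\gamma\|$. In this norm, $\|E\Gamma_1\|_*\le1-hc+Ch\epsilon+o(1)$. Fix $\epsilon$ small enough that the bound stays below a constant less than one. The second derivative of $E\Gamma$ is bounded, so $E\Gamma$ is a contraction of a small fixed ball into itself. Its fixed point $\delta^\circ$ satisfies $\|\delta^\circ\|_*\le C\|E\Gamma_0\|_*=o(1)$. Set $\beta^\circ=\tilde\beta+\delta^\circ$.

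*Step 2: sums over trees.* Put $\kappa_j=C^{j+2}(j+2)^{(j+2)/2}$. By Lemma S1, for unit arguments in $\|\cdot\|_*$, the $L_2$ norm of $\varphi_j$ is at most $\sigma\kappa_j$. That of any unit linear functional of $\Gamma_j$ is at most $\kappa_j$. The same bounds hold for Taylor coefficients at points within distance one of $\tilde\beta$. Since $\kappa_j\le C(C\sqrt L)^{j-2}$ for $2\le j\le L$,
$$\sum_{j=2}^Lj\kappa_jy^{j-1}\le Cy,\qquad \kappa_Ly^L\le2^{-L}\qquad\text{when }0\le y=o(L^{-1/2}).\tag{S5}$$

Every fold has at least $cN/L$ observations, and $\dim\mathcal D_S\le CLk$. For unit arguments, a fold average of $\Gamma_j$ therefore differs from its mean, in root mean square norm, by at most
$$C\kappa_j(L^2k/N)^{1/2}\le C\kappa_jL^{3/2}\rho=\kappa_j\,o(L^{-1/2}).$$
Thus both the fold average and its mean have root mean square norm at most $q_j$, where
$$q_0=o(L^{-1/2}),\qquad q_1<1\text{ is a constant},\qquad q_j=2\kappa_j\quad(j\ge2).$$
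Different vertices of a tree use independent folds. By induction, the value of a subtree has root mean square norm at most $\prod_iq_{j(i)}$, where $j(i)$ is the number of children of vertex $i$. This remains true if some fold averages are replaced by their means.

Fix $z>1$ with $zq_1<1$. Summing over all finite ordered trees $\mathsf t$ with all $j(i)<L$, define
$$w=\sum_{\mathsf t}z^{|\mathsf t|}\prod_iq_{j(i)},\qquad w'=\sum_{\mathsf t}z^{|\mathsf t|}\sum_i\kappa_{j(i)}\prod_{l\ne i}q_{j(l)}.$$
The partial sums of $w$ by height are the iterates, from zero, of $y\mapsto z\sum_{j<L}q_jy^j$. By (S5), this map preserves $[0,Cq_0]$ for a sufficiently large $C$. Hence $w\le Cq_0=o(L^{-1/2})$.

In $w'$, the distinguished vertex $i$ is either the root or belongs to one of its subtrees. The partial sums of $w'$ by height are therefore bounded by the iterates of
$$y\mapsto z\sum_{j<L}\kappa_jw^j+\Big(z\sum_{1\le j<L}jq_jw^{j-1}\Big)y.$$
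The intercept is bounded and the slope is $zq_1+o(1)$. Hence $w'\le C$, with $C$ independent of $A$.

*Step 3: bias.* By independence and multilinearity, the expected value of a tree is obtained by putting population means at all its vertices. Let $\delta^\infty$ be the sum of these population values over the trees in Step 2, with $\Gamma$ also used at the root. The sum converges absolutely, and $\|\delta^\infty\|_*\le w$. Decomposition at the root gives
$$\delta^\infty=\sum_{j<L}(E\Gamma_j)[\delta^\infty,\ldots,\delta^\infty].$$
Taylor's theorem and (S5) yield $\|\delta^\infty-E\Gamma(U;\delta^\infty)\|_*\le2^{-L}$. By contraction, $\|\delta^\infty-\delta^\circ\|_*\le C2^{-L}$.

With $\varphi$ at the root, the sum over all trees is $\sum_{j<L}(E\varphi_j)[\delta^\infty,\ldots,\delta^\infty]$. This is within $C\sigma2^{-L}$ of $E\varphi(U;\beta^\circ)$. Trees with more than $L$ vertices contribute at most $\sigma z^{-L}\sum_{j<L}\kappa_jw^j$. Both errors are $o(\sigma n^{-2})$, proving the first part of (7).

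*Step 4: variance.* Write the centered value of a tree as the telescoping sum $\sum_iV_i$. In $V_i$, vertices before $i$ use population means, vertex $i$ uses its centered fold average, and later vertices use fold averages.

All ancestors of $i$ precede it, so their maps are nonrandom. Conditionally on the other folds, $V_i$ is a centered scalar average over fold $i$. For a nonroot vertex, its conditional standard deviation is at most $C(\omega_iN)^{-1/2}\kappa_{j(i)}$ times the product of:

- the operator norms of the maps at its ancestors;
- the norms of the values of its child subtrees;
- the norms of the values of the other subtrees attached to its ancestors.

These subtrees use disjoint folds. Step 2 therefore gives
$$\|V_i\|_{L_2}\le C(\omega_iN)^{-1/2}\|E\varphi_{j(1)}\|_*\,\kappa_{j(i)}\prod_{l\ne1,i}q_{j(l)}\qquad(i>1).$$
Similarly, $\|V_1\|_{L_2}\le CN^{-1/2}\sigma\kappa_{j(1)}\prod_{l>1}q_{j(l)}$.

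Now use $\omega_i^{-1/2}\le2i\le Cz^{|\mathsf t|}$ and sum over trees with at least two vertices. Minkowski's inequality gives
$$\operatorname{sd}(\hat\Phi-\hat\Phi_\bullet)\le CN^{-1/2}\sum_{1\le j<L}\big\{\sigma\kappa_jw^j+j\|E\varphi_j\|_*w^{j-1}w'\big\}.$$
By (S5), this is at most $CN^{-1/2}(\|E\varphi_1\|+\sigma w)$, proving (8). Adding the one-vertex term proves the second part of (7). The constant $A$ has entered only through terms tending to zero. $\square$

### I.4 Proof of Theorem 3

Every set $S$ in Step 3 has size at most $4Lk$ and contains the support of $\tilde\alpha$. Thus $\alpha^\circ$ is supported on $S$. Write $v=\alpha^\circ-\alpha^*$, $\Delta=\theta^\circ-\theta^*$ and $B=B(\tilde\beta)$. Both $\|v\|$ and $|\Delta|$ are $o(1)$.

*Step 1: comparison with a quadratic problem.* Separating coefficients above and below $r$ gives
$$r\|\alpha^*_{S^c}\|_1\le\|\alpha^*_{S^c}\|^2+C\zeta.\tag{S6}$$
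Theorems 1–2 and (4) imply
$$\operatorname{dist}\{F_f(\beta^\circ),\mathcal B_S(3\tilde\lambda/2)\}=o(1).\tag{S7}$$
Since $v_{S^c}=-\alpha^*_{S^c}$, it follows that $|v^\top F_f(\beta^\circ)|\le o(1)\|v\|+C\zeta$. Apply (3) with $u=0$. As $m(\beta^\circ)=0$, Assumption 4 gives $|\Delta|\le o(1)\|v\|+C\zeta$. Since $F_g(\theta^*,\alpha^*,\gamma^\circ)=0$,
$$F_g(\beta^\circ)=Bv+e,\qquad \|e\|\le o(1)\|v\|+C\zeta.$$

Let $Q=Q(S)$ be the minimum of $(a-\alpha^*)^\top B(a-\alpha^*)$ over vectors $a$ supported on $S$. At the minimizer $a$, put $y=B(a-\alpha^*)$. Then $y_S=0$, $\|y\|\le C\sqrt Q$ and $Q\asymp\|\alpha^*_{S^c}\|^2$. Because $\{B(\alpha^\circ-a)\}_S=-e_S$, we have $\|\alpha^\circ-a\|\le C\|e\|$. Consequently,
$$\|v\|+|\Delta|+\|F_g(\beta^\circ)\|\le C(\sqrt Q+\zeta),\qquad \|F_g(\beta^\circ)-y\|\le o(1)\sqrt Q+C\zeta.\tag{S8}$$

*Step 2: one selection round.* Consider a round with threshold $\lambda=Ar\omega_t^{-1/2}$, and let $S'$ be the enlarged set. By (7) and (S1), the estimate of $F_g(\beta^\circ)$ has sup-norm error at most $\lambda/2$ for large $A$. Also $\sqrt Q\le C\|\tilde\alpha-\alpha^*\|=o(\rho)$. By (S8), only $o(k)$ of its entries exceed $\lambda$, so their indices are all added. Hence $|F_{g,j}(\beta^\circ)|\le3\lambda/2$ outside $S'$.

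Let $W(x)=\sum_j(\alpha_j^*)^21\{|\alpha_j^*|\le x\}$, and let $K$ be a large constant. In the identity $Q=-\sum_{j\notin S}\alpha_j^*y_j$, separate three groups of indices: those in $S'$, the others with $|\alpha_j^*|\le K\lambda$, and the rest. The Cauchy–Schwarz inequality and (S8) give
$$Q\le C\sqrt Q\,\|y_{S'}\|+C\{Q\,W(K\lambda)\}^{1/2}+\{C/K+o(1)\}Q+C\zeta\sqrt Q.$$
For large $K$, this implies $Q\le C\{\|y_{S'}\|^2+W(K\lambda)+\zeta^2\}$. A gradient step from $a$ in the coordinates $S'$ shows that $Q(S')\le Q-c\|y_{S'}\|^2$. Thus, for some $c\in(0,1)$,
$$Q(S')\le(1-c)Q(S)+C\{W(K\lambda)+\zeta^2\}.$$

*Step 3: iteration.* The rounds run from $t=L$ down to $1$. The final set therefore satisfies
$$Q\le C(1-c)^L+C\zeta^2+C\sum_{t=1}^L(1-c)^{t-1}W(KAr\omega_t^{-1/2}).$$
We have $\omega_t^{-1/2}\le2\min(t,\sqrt L)$ and $\sqrt L=o(\log n)$. With $x_j$ as in (1), coefficient $j$ enters the sum only if $x_j\le\log n$, and then only for $t\ge x_j/(2KA)$. Put $\nu=c/(4KA)$. Its total contribution is at most
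$$Cr^2x_j^2\mathrm e^{-2\nu x_j}\le Cr^2x_j\mathrm e^{-\nu x_j}.$$
Hence $Q\le C\zeta$. The theorem follows from (S6) and (S8). $\square$

### I.5 Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** In both runs of Step 4, $\varepsilon_1$ vanishes on $S$ and has sup norm at most $Ar/2\le\tilde\lambda/2$. In the run for $u'$, Theorem 3 gives $\|d_1\|\le\|F_g(\beta^\circ)\|=o(n^{-1/4})$. Thus $u'=0$. In the run for $u$, (S7) gives $\|d_1\|=o(1)$.

If $\|d_1\|\le n^{-1/4}$, then $u=0$ and $F_f(\beta^\circ)$ is within $n^{-1/4}$ of $\mathcal B_S(3\tilde\lambda)$. The left side of (9) is bounded in absolute value by
$$Cr\|\alpha^*_{S^c}\|_1+n^{-1/4}\|v\|=o(n^{-1/2}).$$

Otherwise the routine is used. Every unit linear functional of the increment $-hB(\beta^\circ)d_t$ corresponds to a function $\varphi$ of scale at most $\|d_t\|$. The first part of (S2) follows from (S1). The vector $v$ is fixed before Step 4, so (7) and linearity give, conditionally on earlier rounds,
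$$E\|(\varepsilon_{t+1})_S\|^2\le\frac{CL^2k}{n}\|d_t\|^2,\qquad E\{v^\top(\varepsilon_{t+1})_S\}^2\le\frac{CL}{n}\|v\|^2\|d_t\|^2.$$
By Markov's inequality, except with probability $O(L^3k/n+L^{-2})=o(1)$, every round satisfies the second part of (S2) and
$$|v^\top(\varepsilon_{t+1})_S|\le L^2n^{-1/2}\|v\|\,\|d_t\|.$$

Lemma S3 now gives $\|u\|=o(1)$, $\lambda_L\le Cr$ and $\sum_t\|d_t\|=o(1)$. Write
$$G(u)=\Big\{\hat G_L-d_L-\sum_t(\varepsilon_t)_{S^c}\Big\}+d_L-\sum_t(\varepsilon_t)_S.$$
The term in braces lies in $\mathcal B_S(Cr)$. By Theorem 3,
$$|v^\top G(u)|\le Cr\|\alpha^*_{S^c}\|_1+n^{-2}+L^2n^{-1/2}\|v\|=o(n^{-1/2}).\qquad\square$$

**Proof of Proposition 1.** Since $u'=0$, the mean of $\tau^+$ is the function $M$ in (3). Theorems 3–4 give
$$M(\beta^\circ)=\Delta\,\partial_\theta M(\beta^\circ)+o(n^{-1/2}).$$
By (7), $\hat H_2=\partial_\theta M(\beta^\circ)+O_p(n^{-1/2})$. Both $\hat H_2$ and $\hat H$ equal $H+o_p(1)$, and $H$ is bounded away from zero. Since $\Delta=o(1)$, the function $\varphi$ in Step 5 satisfies
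$$E\varphi(U;\beta^\circ)=\theta^\circ-M(\beta^\circ)/\hat H_2=\theta^*+o_p(n^{-1/2}).$$

This function has bounded scale. On $\mathcal D_S$, the three blocks of $E\varphi_1$ are, up to $O(\|u\|)$,
$$1-\partial_\theta m(\tilde\beta)/\hat H_2,\qquad -F_f(\tilde\beta)_S/\hat H_2,\qquad -F_g(\tilde\beta)_S/\hat H_2.$$
All are $o_p(1)$, by Theorem 1 and (S4). Replacing the one-vertex term does not change the mean of the tree estimator. Thus (7)–(8) yield
$$\hat\theta-\theta^*=-\hat H_2^{-1}(\tilde E-E)\tau^+(U;\tilde\beta)+o_p(n^{-1/2}).$$
By Lemma S1, $\tau^+(U;\tilde\beta)-\tau(U;\beta^\dagger)$ has conditional $L_2$ norm $o_p(1)$. Also $E\tau(U;\beta^\dagger)=0$ by (2). Chebyshev's inequality gives (6).

Conditionally on the first half of the sample, the summands in (6) are independent and identically distributed. They have bounded third moment and variance bounded away from zero. Lyapunov's theorem gives asymptotic normality. The same moment bound gives a law of large numbers for the squares, and hence the claim about $\hat V$. This proves (i) and (ii).

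In (iii), Theorem 1 gives $\|\tilde\gamma-\bar\gamma\|=o_p(1)$, so the same $L_2$ argument replaces $\tilde\gamma$ by $\bar\gamma$. The resulting influence function is nonrandom, and the two expansions can be averaged. $\square$

### I.6 Proof of Proposition 2

Take $\xi=X$, and let $(Y,Z,X)$ be standard normal under $P_0$. For each $s$-subset $J$ of $\{1,\ldots,p\}$, put $c_J=(r/5)1_J$. Under $P_J$, change only the covariances
$$\operatorname{cov}(X,Z)=c_J,\qquad \operatorname{cov}(X,Y)=xc_J.$$
This is a valid covariance matrix because $\|c_J\|=o(\rho)$. Gaussian regression gives
$$\gamma^*=c_J,\qquad \alpha^*=\frac{xc_J}{1-\|c_J\|^2},\qquad \theta_1=-\frac{x\|c_J\|^2}{1-\|c_J\|^2}.$$
Thus $s^\dagger\asymp sx$, and (i)–(ii) hold. Assumptions 1–3 hold with all initial estimators zero. Theorem 1, whose proof uses only these assumptions, gives $\tilde\beta=o_p(1)$. Assumption 4 follows.

For the one-observation likelihood ratios $R_J=dP_J/dP_0$, a Gaussian integral gives
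$$E_0(R_JR_{J'})=\{1-(1+x^2)c_J^\top c_{J'}\}^{-1}\le\exp\{(2+o(1))c_J^\top c_{J'}\}.$$
Let $J,J'$ be independent and uniform. The second moment of the likelihood ratio of the mixture, for $2n$ observations, is at most
$$E\,p^{(8/25+o(1))|J\cap J'|}\le\Big\{1+\frac sp\,p^{8/25+o(1)}\Big\}^s\longrightarrow1.$$
Here we used $pn\le p^2$ and $s\le p^{1/3}$. We also used the fact that a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963). This proves (iii).

Finally, uniform asymptotic normality would make the probability of $\{\hat\theta\ge\theta_1\}$ tend to $1/2$ under the mixture, and hence under $P_0$. If $P_0(\hat V\le C)\to1$, normality under $P_0$ makes this probability at least $P\{\mathrm N(0,1)\le\sqrt{n/C}\,|\theta_1|\}-o(1)$. Therefore $\sqrt n\,|\theta_1|\to0$, which is (5). $\square$
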